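\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ox}{\overline{x}}
\newcommand{\algname}[1]{{\sf #1}}

\begin{document}
\title{\textbf{Distributed Methods with Absolute Compression}\\
\textbf{and Implicit $\ell_1$-Regularization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Communication compression is normally treated as a source of error. Analyses of
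Error Compensated \algname{SGD} (\algname{EC-SGD}), including that of Danilova and
Gorbunov (2022) \cite{DG} for absolute compressors, give the rate of uncompressed
\algname{SGD} plus a penalty. We ask whether absolute compression can instead
\emph{improve} the leading, statistical term, and we show that it can. With coarse
deterministic rounding, error compensation acts as an $\ell_1$-regularizer. On
quadratic problems with noise level $\sigma$ per coordinate, unmodified
\algname{EC-SGD} has statistical error
$\widetilde{\cO}(\sigma\|x^0-x^*\|_1/\sqrt K)$ after $K$ iterations. The
dimension $d$ enters only through a logarithm, which is impossible for this method
with no compression or with any unbiased compressor. We show that the guarantee
fails for general strongly convex functions, and that a variance-reduced estimator
restores it for all smooth convex functions. When the rounding is done by the
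server, the method attains the minimax statistical term over $\ell_1$-balls with
$n$ heterogeneous workers. It reaches accuracy $\varepsilon$ after broadcasting
$\cO(L\|x^0-x^*\|_1^2/\varepsilon)$ non-zero entries in total, which is also
optimal.
\end{abstract}

\section{Introduction}
In distributed training the vectors exchanged by workers are often too long to be
sent in full, so they are sparsified or rounded. Error compensation
\cite{seide,stich18} makes this safe: each worker stores what was discarded and
adds it to the next message. The resulting method, \algname{EC-SGD}, matches the
leading term of \algname{SGD} for contractive compressors \cite{stich20}.

The same is known for \emph{absolute} compressors \cite{tang}, which satisfy
$\EE\|\cC(u)-u\|^2\le\Delta^2$ for every $u$. Sahu et al.\ \cite{sahu} analyzed this
class, and Danilova and Gorbunov \cite{DG} extended the analysis to arbitrary
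sampling and variance reduction. For convex $L$-smooth problems their bound for
\algname{EC-SGD} is
\begin{equation}\label{eq:DG}
\cO\left(\frac{(L+\cL/n)R_0^2}{K}+\frac{\sigma_*R_0}{\sqrt{nK}}
+\frac{L^{1/3}R_0^{4/3}\Delta^{2/3}}{K^{2/3}}\right).
\end{equation}
Here $R_0$ is the initial distance to the solution, $\cL$ is the expected smoothness
constant, and $\sigma_*^2$ is the total gradient variance at the solution. With
dense features, both $\cL$ and $\sigma_*^2$ grow linearly in $d$. Later work combined
absolute compression with momentum \cite{fatkhullin} and acceleration \cite{gao}.
There too, the benchmark is the uncompressed method.

However, an absolute compressor has a scale of its own. Accumulated noise grows like
$\sqrt K$, while a persistent gradient accumulates like $K$. A compressor whose scale
lies between the two could block the former and pass the latter. This suggests the
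following question.
\begin{center}
\emph{Can absolute compression make a stochastic method more accurate than its
uncompressed version?}
\end{center}
The difficulty is feedback. At this scale every transmitted entry moves the iterate
by a large amount. This creates gradients in other coordinates, which may be
transmitted in turn. Bound \eqref{eq:DG} pays for all $d$ coordinates through
$\Delta$, and we will see that such cascades do occur.

The statistical rates we obtain are known for methods built around the
$\ell_1$-norm \cite{NY,agarwal,steinhardt}, including a serial distributed protocol
\cite{acharya}. To our knowledge, they have not been obtained from standard error
compensation with no penalty, projection or mirror map. The closest precursors come
from other areas. Training with rounded weights and a full-precision buffer is a form
of dual averaging \cite{bai}, and is related to the conditional gradient method
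\cite{dockhorn}. Integrate-and-fire networks solve noiseless $\ell_1$-minimization
under regularity conditions \cite{chou}. Thresholding of accumulated gradients is
used for sparse recovery in \cite{osher,mohamed}.

\subsection{Main Contributions}
\begin{itemize}
\item[$\diamond$] \textbf{Unified analysis of implicit regularization.} For a class
of rounding compressors and gradient estimators, we prove a high-probability rate in
which $d$ appears only logarithmically. We also bound the communication of the whole
run (Theorem~\ref{thm:main}). For sparse solutions under quadratic growth, the rate
improves to $\widetilde\cO(1/K)$ (Theorem~\ref{thm:fast}). No incoherence condition
is needed.

\item[$\diamond$] \textbf{\algname{EC-SGD} on quadratic problems.} The method of
\cite{DG} fits the framework without change. On some problems it needs $\cO(\log d)$
iterations where \algname{SGD} needs $\Omega(d)$. Under an incoherence condition we
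also cover the hard-threshold sparsifier without rounding.

\item[$\diamond$] \textbf{All smooth convex problems via variance reduction.} A
recursive estimator with one sample per iteration gives the same guarantees for every
smooth convex objective. With rounding at the server, the statistical term has linear
speedup and does not depend on heterogeneity.

\item[$\diamond$] \textbf{Lower bounds.} The statistical term and the number of
broadcast entries are optimal. Unbiased compressors cannot produce the effect. Without
variance reduction, it fails on a strongly convex function with constant condition
number.
\end{itemize}

\subsection{Preliminaries}
\begin{algorithm}[t]
\caption{Error compensation with worker compressor $\cC$ and server compressor $\cC_0$}
\label{alg}
\begin{algorithmic}[1]
\Require $x^0$, stepsize $\gamma>0$, number of rounds $K\ge2$; all errors
$e_0^0,\dots,e_n^0$ are zero
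\For{$k=0,\dots,K-1$}
\State Worker $i$ forms an estimator $g_i^k$ and uploads
$v_i^k=\gamma\,\cC\big((e_i^k+\gamma g_i^k)/\gamma\big)$
\State Worker $i$ stores $e_i^{k+1}=e_i^k+\gamma g_i^k-v_i^k$
\State The server forms $v^k=\frac1n\sum_{i=1}^nv_i^k$ and broadcasts
$v_0^k=\gamma\,\cC_0\big((e_0^k+v^k)/\gamma\big)$
\State The server stores $e_0^{k+1}=e_0^k+v^k-v_0^k$, and all nodes set
$x^{k+1}=x^k-v_0^k$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Problem.} We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\R^d$, where
worker $i$ samples gradients of $f_i$. The function $f$ is convex and $L$-smooth in
the Euclidean norm $\|\cdot\|$, and $f_i$ is $L_i$-smooth. We fix a minimizer $x^*$,
not necessarily unique, and positive numbers
\[
R_0\ge\|x^0-x^*\|,\qquad R_1\ge\|x^0-x^*\|_1 .
\]
We write $[u]_j$ for the $j$-th entry of $u$, and $\EE_k$ for expectation given
everything before round $k$. A random variable $Z$ is \emph{$a$-sub-Gaussian} if
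$\EE e^{\theta Z}\le e^{\theta^2a^2/2}$ for all $\theta\in\R$. The symbol $\cO$ hides
only absolute constants, which we have not optimized, and $\widetilde\cO$ also hides
logarithms.

\noindent\textbf{Compression.} The hard-threshold sparsifier $\cC_{\rm HT}$ with
threshold $\lambda$ sets to zero the entries of magnitude below $\lambda$ and keeps
the others. Our main object is the following class.

\begin{definition}
A possibly random map $\cC$ is a \emph{grid compressor with step $h$} if
$\cC(u)\in h\Z^d$ and $\|\cC(u)-u\|_\infty\le\frac34h$ for all $u\in\R^d$.
\end{definition}

Grid compressors are absolute with $\Delta=\frac34h\sqrt d$. One example is rounding
to the nearest point of $h\Z^d$, denoted by $\cC_{\rm R}$. Another is the
\emph{rounded hard threshold} $\cC_{\rm RHT}=\cC_{\rm R}\circ\cC_{\rm HT}$ with
threshold $\frac34h$. We run Algorithm~\ref{alg} in two modes.
\begin{itemize}
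\item \emph{One-way mode.} $\cC$ is a grid compressor, $\cC_0$ is the identity, and
$f_1=\dots=f_n$. The algorithm is then Algorithm~1 of \cite{DG}. We put $n'=1$.
\item \emph{Two-way mode.} $\cC_0$ is a grid compressor, $\cC=\cC_{\rm HT}$ with
$0\le\lambda\le h/32$, and the $f_i$ may differ arbitrarily. This is the scheme of
\cite{tang}. We put $n'=n$.
\end{itemize}
For $n=1$ and $\lambda=0$ the two modes generate the same iterates.

\noindent\textbf{Paper organization.} Section~\ref{sec:unified} states the general
results. Sections~\ref{sec:sgd} and~\ref{sec:vr} apply them to plain and to
variance-reduced stochastic gradients. Section~\ref{sec:lower} gives the lower bounds.
The Appendix contains the proofs.

\section{Unified Analysis}\label{sec:unified}
For $p\in\{1,2\}$ define
\begin{equation}\label{eq:avg}
\ox^0=x^0,\qquad \ox^{k+1}=\ox^k+\frac p{k+1}(x^k-\ox^k),\qquad
r_k=\|x^k-x^*\|+3\|x^k-\ox^k\| .
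\end{equation}
Thus $\ox^K$ averages $x^0,\dots,x^{K-1}$. The weights are uniform if $p=1$ and
proportional to the index if $p=2$.

\begin{assumption}[Key Assumption]\label{as:key}
There are $p\in\{1,2\}$, $\sigma,\ell\ge0$ and $\omega\in[0,1]^d$ such that, for all
$x$, $k$ and $i$,
\begin{align}
\langle\nabla f(x),x-x^*\rangle&\ge\tfrac2p\,(f(x)-f(x^*)),\label{eq:star}\\
\EE_k[g_i^k]&=(k+1)\nabla f_i(\ox^{k+1})-k\nabla f_i(\ox^k).\label{eq:mean}
\end{align}
Given the past, the vectors $g_i^k-\EE_k[g_i^k]$, $i=1,\dots,n$, are independent, and
their $j$-th entries are $\omega_j(\sigma+\ell r_k)$-sub-Gaussian.
\end{assumption}

Condition \eqref{eq:star} holds with $p=2$ for convex functions and with $p=1$ for
convex quadratics. Condition \eqref{eq:mean} says that the sum of the first $k$
estimators equals $k\nabla f_i(\ox^k)$ plus a martingale. The weights $\omega_j$ matter
only for counting uploaded entries, and one can always take $\omega_j=1$.

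For a failure probability $\beta\in(0,1)$, put $\iota=\ln(6ndK/\beta)$ and
$\bar\sigma=\sigma+100\ell R_0$, and choose
\begin{equation}\label{eq:param}
h=\max\left\{\frac{128LR_0^2}{R_1},\ 100\,\bar\sigma\sqrt{\frac{K\iota}{n'}}\right\},
\qquad \gamma=\frac{R_0^2}{hR_1}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:key} hold, and run Algorithm~\ref{alg} in either mode with
parameters \eqref{eq:param}. With probability at least $1-\beta$,
\begin{equation}\label{eq:main}
f(\ox^K)-f(x^*)\le\varepsilon:=\frac{20hR_1}{K}
=\cO\left(\frac{LR_0^2}K+(\sigma+\ell R_0)R_1\sqrt{\frac\iota{n'K}}\right),
\end{equation}
and the following bounds hold for the whole run.
\begin{enumerate}
\item[(a)] If the grid compressor is $\cC_{\rm RHT}$, it outputs
$\cO(LR_1^2/\varepsilon)$ non-zero entries. This is the average count per worker in
the one-way mode, and the server's count in the two-way mode.
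\item[(b)] In the two-way mode with $\lambda=h/32$, the number of non-zero entries
uploaded by worker $i$ is at most
\[
\sum_{j=1}^d\lfloor n\omega_j^2\rfloor
+\cO\left(\frac{(\|\nabla f_i(x^*)\|+L_iR_0)^2R_1^2}{\varepsilon^2}\right).
\]
\end{enumerate}
\end{theorem}

The iterates $x^k$ need not approach $x^*$, since the step $\gamma h=R_0^2/R_1$ of
their grid does not shrink with $K$. Only the average converges. The proof compares
$x^k-x^0$ with $-\gamma k\nabla f(\ox^k)$. A grid point that is less than one step
away from a number cannot have the opposite sign. Hence the coordinates in which $x^*$
equals $x^0$ contribute nothing positive to the first-order term of the descent
inequality. When they leave their initial value, they contribute a negative amount
that pays for the second-order term.

Rounding to the nearest point is also monotone, which gives a faster rate.

\begin{theorem}\label{thm:fast}
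Let Assumption~\ref{as:key} hold, and let $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|^2$ for all
$x$, where $\mu>0$. Suppose that $x^*-x^0$ has at most $s$ non-zero entries, each of
magnitude at most $B$. Run the two-way mode with $\cC_0=\cC_{\rm R}$, $\lambda\le LB$,
and parameters \eqref{eq:param} for $R_0=\sqrt sB$, $R_1=sB$. With probability at
least $1-\beta$,
\begin{equation}\label{eq:fast}
f(\ox^K)-f(x^*)=\cO\left(\frac{s\bar\sigma^2\iota\ln^2K}{\mu nK}+\frac{LR_0^2}K
+\frac{L^2R_0^2\ln^2K}{\mu K^2}\right).
\end{equation}
\end{theorem}

Up to logarithms, the first term is the usual rate of sparse estimation at noise level
$\bar\sigma$. It is obtained in one run with a constant stepsize. The second term does
not decrease with $n$, and we do not know whether it can be improved.

\section{Grid Compression and Arbitrary Sampling}\label{sec:sgd}
Suppose that worker $i$ draws fresh independent samples $\xi_i^k\sim\mathcal D_i$ with
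$\EE\nabla f_{\xi_i}(x)=\nabla f_i(x)$. This covers data streams and the sampling
schemes for finite sums used in \cite{DG}. We replace expected smoothness by a
coordinate-wise condition on the noise $N_i(x)=\nabla f_{\xi_i}(x)-\nabla f_i(x)$.

\begin{assumption}[Coordinate-wise Noise]\label{as:noise}
For all $i,j,x,y$, the variable $[N_i(x^*)]_j$ is $\omega_j\sigma$-sub-Gaussian, and
$[N_i(x)-N_i(y)]_j$ is $\omega_j\ell\|x-y\|$-sub-Gaussian.
\end{assumption}

We call Algorithm~\ref{alg} with $g_i^k=\nabla f_{\xi_i^k}(x^k)$ \algname{EC-SGD}.

\begin{proposition}\label{prop:sgd}
If all $f_i$ are quadratic and Assumption~\ref{as:noise} holds, then \algname{EC-SGD}
satisfies Assumption~\ref{as:key} with $p=1$ and the same $\sigma,\ell,\omega$.
\end{proposition}

Combined with Section~\ref{sec:unified}, this gives the following answer to our
question.

\begin{theorem}\label{thm:sgd}
Under the assumptions of Proposition~\ref{prop:sgd}, Theorems~\ref{thm:main}
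and~\ref{thm:fast} apply to \algname{EC-SGD} with the uniform average
$\ox^K=\frac1K\sum_{k<K}x^k$. In particular, accuracy $\varepsilon$ is reached with
high probability after
\begin{equation}\label{eq:complexity}
K=\widetilde\cO\left(1+\frac{LR_0^2}\varepsilon
+\frac{(\sigma+\ell R_0)^2R_1^2}{n'\varepsilon^2}\right)
\end{equation}
iterations.
\end{theorem}

To compare with \eqref{eq:DG}, take least squares with independent random $\pm1$
features and $\mathcal N(0,\sigma^2)$ label noise. Then $L=\ell=1$, whereas $\cL=d$
and $\sigma_*^2=d\sigma^2$. Bound \eqref{eq:DG} guarantees no progress before $nK$ is
of order $d$, even for $\Delta=0$. In \eqref{eq:complexity} the dimension is only
inside a logarithm. The gain is largest when $R_1\ll\sqrt dR_0$, for example when few
coordinates of the initial model have to change. Our one-way bound does not improve
with $n$; the two-way bound does.

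The proof uses the grid in an essential way. For the hard-threshold sparsifier without
rounding, we can prove the effect only for additive noise and under an incoherence
condition.

\begin{theorem}\label{thm:ht}
Let $f_1=\dots=f_n$ be quadratic with Hessian $H$, and let Assumption~\ref{as:noise}
hold with $\ell=0$. Let $S$ be the support of $x^*-x^0$, and $s=|S|\ge1$. Assume that
$H_{SS}\succeq\mu I$ with $\mu>0$, put $\kappa=L/\mu$, and assume that
\[
\|H_{SS}^{-1}H_{Sj}\|\le\frac1{5\kappa\sqrt s}\qquad\text{for all }j\notin S .
\]
Run \algname{EC-SGD} with $\cC_0$ the identity, $\cC=\cC_{\rm HT}$, $\gamma=1/L$ and
$\lambda=\max\{3\sigma\sqrt{K\iota},\,LR_0/\sqrt s\}$. With probability at least
$1-\beta$, no coordinate outside $S$ is ever sent, and the uniform average satisfies
\[
f(\ox^K)-f(x^*)\le\frac{4\kappa^2s\lambda^2}{\mu K^2}
=\cO\left(\frac{\kappa^2s\sigma^2\iota}{\mu K}+\frac{\kappa^3LR_0^2}{K^2}\right).
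\]
\end{theorem}

\section{Grid Compression and Variance Reduction}\label{sec:vr}
For non-quadratic functions, the average of gradients is not the gradient at the
average, and Theorem~\ref{thm:cascade} below shows that this is a real obstruction. We
therefore impose \eqref{eq:mean} directly. Take $p=2$ in \eqref{eq:avg} and
\begin{equation}\label{eq:vr}
g_i^k=(k+1)\nabla f_{\xi_i^k}(\ox^{k+1})-k\nabla f_{\xi_i^k}(\ox^k).
\end{equation}
Every worker can compute $\ox^{k+1}$ from $x^k$. An iteration uses one sample and two
gradient evaluations, and no full gradients are needed. We call the resulting method
\algname{EC-VR}.

The estimator itself is known. It is the increment of a \algname{STORM}-type recursion
\cite{storm} evaluated along averaged iterates, as in \cite{zhang}. Related estimators
are combined with compression in \cite{double}, with the aim of matching the
uncompressed rate.

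\begin{proposition}\label{prop:vr}
If Assumption~\ref{as:noise} holds, then \algname{EC-VR} satisfies
Assumption~\ref{as:key} with $p=2$ and the same $\sigma,\ell,\omega$.
\end{proposition}

\begin{theorem}\label{thm:vr}
Let $f$ be convex and $L$-smooth, and let Assumption~\ref{as:noise} hold. Then
Theorems~\ref{thm:main} and~\ref{thm:fast} apply to \algname{EC-VR}. In particular, its
iteration complexity is \eqref{eq:complexity}.
\end{theorem}

This covers logistic regression. If the feature vector is sub-Gaussian with a constant
parameter and has entries in $[-1,1]$, then $L$, $\sigma$ and $\ell$ are all $\cO(1)$.

It is also useful to compare with sparsified mirror descent \cite{acharya}, which
attains optimal rates over $\ell_1$-balls with communication logarithmic in $d$. That
protocol assumes identically distributed data and gradients bounded in $\ell_q$,
$q\ge2$. It processes the $nK$ samples serially, and each machine sends
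$\widetilde\cO(n^{2q-2})$ bits. In the two-way mode, \algname{EC-VR} uses $K$ parallel
rounds and allows heterogeneous data. If $\|\omega\|_q\le1$, then
$\sum_j\lfloor n\omega_j^2\rfloor\le n^{q/2}$, so Theorem~\ref{thm:main}(b) gives
$n^{q/2}$ entries per worker plus a dimension-free term proportional to
$\varepsilon^{-2}$. Neither result contains the other, since \cite{acharya} needs no
smoothness and has no such additional term per worker.

\section{Lower Bounds}\label{sec:lower}
The first two comparisons use the Gaussian problem
\begin{equation}\label{eq:gauss}
f_i(x)=\tfrac L2\|x-x^*\|^2,\qquad \nabla f_\xi(x)=L(x-x^*)+\xi,\qquad
\xi\sim\mathcal N(0,\sigma^2I),
\end{equation}
which satisfies Assumption~\ref{as:noise} with $\ell=0$.

\paragraph{Bound 1: optimality of the rate and of the communication.}
After $K$ rounds on \eqref{eq:gauss}, a sufficient statistic is distributed as
$\mathcal N(x^*,\varsigma^2I)$ with $\varsigma=\sigma/(L\sqrt{nK})$. When
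$\sqrt{\ln d}\le R_1/\varsigma\le\sqrt d$, the minimax squared error in this model over
an $\ell_1$-ball of radius $R_1$ is $\Omega(R_1\varsigma\sqrt{\ln d})$ \cite{DJ,RWY}.
So every method has worst-case error $\Omega(\sigma R_1\sqrt{\ln d/(nK)})$. This
matches the statistical term of \eqref{eq:main} for $n'=n$ whenever $nK/\beta$ is
polynomial in $d$.

Next, we use a standard sparsity argument \cite{jaggi}. Let
$m=\lfloor LR_1^2/(8\varepsilon)\rfloor\in[1,d]$, and let $x^*-x^0$ have $m$ entries
equal to $R_1/m$ and the rest zero. A point that differs from $x^0$ in at most $m/2$
coordinates has error at least $LR_1^2/(4m)>\varepsilon$. So the server in
Algorithm~\ref{alg} must broadcast $\Omega(LR_1^2/\varepsilon)$ non-zero entries,
whatever the compressors and estimators are. This matches Theorem~\ref{thm:main}(a) in
the two-way mode.

\paragraph{Bound 2: the compressor must be biased.}
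The next statement is in the spirit of lower bounds for rotation-invariant methods
\cite{ng}.

\begin{proposition}\label{prop:unbiased}
Run \algname{EC-SGD} on \eqref{eq:gauss} with any stepsize. Let $\cC$ and $\cC_0$ be
unbiased absolute compressors that use fresh randomness at each call; the identity is
allowed. For any deterministic $c_0,\dots,c_K$, the point
$\hat x=x^0+\sum_kc_k(x^k-x^0)$ satisfies
\[
\EE[f(\hat x)-f(x^*)]\ge\frac14\min\left\{L\|x^0-x^*\|^2,\ \frac{d\sigma^2}{LnK}\right\}.
\]
\end{proposition}

Let $L=\sigma=n=1$ and let $x^*-x^0$ be a coordinate vector. Then expected error $1/10$
requires $K=\Omega(d)$ without compression or with unbiased compression. With a grid
compressor, $K=\cO(\log d)$ suffices (Appendix~\ref{app:unbiased}). Stochastic rounding
takes values in $h\Z^d$ and has error below $h$ in each entry. So the constant $\frac34$
in the definition of a grid compressor cannot be replaced by $1$.

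\paragraph{Bound 3: plain stochastic gradients do not suffice.}
\mbox{}

\begin{theorem}\label{thm:cascade}
Let $d=2^{D+1}-1$ with $D\ge1$. There is a $0.4$-strongly convex, $66$-smooth function
on $\R^d$ with $\|x^0-x^*\|_1\le1$ and the following property. One-way \algname{EC-SGD}
with $n=1$, exact gradients, any $\gamma\le1/144$, and any grid compressor with step
$h=1/\gamma$ satisfies
\[
f\Big(\frac1K\sum_{k<K}x^k\Big)-f(x^*)\ge\frac{d^{2/3}}{40}
\qquad\text{whenever }\gamma K\ge8(d+1)^{1/6}.
\]
\end{theorem}

These parameters include \eqref{eq:param} with $R_0=R_1=1$ and $\sigma=\ell=0$. On the
same function and with those parameters, \algname{EC-VR} has error $\cO(1/K)$ for
every $d$.

\appendix
\section{Missing Proofs from Section~\ref{sec:unified}}
Throughout the Appendix we translate so that $x^0=0$, and write $F_k=f(\ox^k)-f(x^*)$.
Define
\[
y^k=-\gamma k\nabla f(\ox^k),\quad M_i^k=\sum_{t<k}(g_i^t-\EE_t[g_i^t]),\quad
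M^k=\frac1n\sum_{i=1}^nM_i^k,\quad e^k=\frac1n\sum_{i=1}^ne_i^k .
\]
The sequence $y^k$ is the usual virtual iterate \cite{stich18,DG} with the noise
removed. Put $\tau=\gamma h$. By \eqref{eq:param}, $\gamma\le1/(128L)$ and
$\tau R_1=R_0^2$.

Let $\cI$ be the set of nodes that use the grid compressor: $\cI=\{1,\dots,n\}$ in the
one-way mode and $\cI=\{0\}$ in the two-way mode. For $i\in\cI$ put
$x_i^k=-\sum_{t<k}v_i^t\in\tau\Z^d$. Then $x^k$ is the average of these points, so
\[
\|x^k\|^2\le X_k:=\frac1{|\cI|}\sum_{i\in\cI}\|x_i^k\|^2 .
\]
Summing the error updates and using \eqref{eq:mean} gives
\begin{equation}\label{eq:decomp}
x_i^k=y^k+w_i^k+e_i^k,\qquad \|e_i^k\|_\infty\le\tfrac34\tau\qquad(i\in\cI).
\end{equation}
In the one-way mode $w_i^k=-\gamma M_i^k$. In the two-way mode $w_0^k=e^k-\gamma M^k$,
and $\|e^k\|_\infty\le\gamma\lambda\le\tau/32$.

Finally, put $\alpha_k=p/(k+1)$. Since $\ox^{k+1}=x^k-(1-\alpha_k)(x^k-\ox^k)$,
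$|1-\alpha_k|\le1$ and $k\alpha_k\le2$, we have
\begin{equation}\label{eq:r}
\|\ox^{k+1}-x^*\|+k\|\ox^{k+1}-\ox^k\|\le r_k .
\end{equation}

\subsection{Two Deterministic Lemmas}
The first lemma adapts the descent argument for the Frank--Wolfe method \cite{jaggi}.

\begin{lemma}\label{lem:descent}
For every $t\ge1$,
\[
\frac{\gamma t(t-1)}2F_t\le-\sum_{k<t}\langle y^k,x^k-x^*\rangle
+4\gamma L\sum_{k<t}\|x^k\|^2 .
\]
\end{lemma}
\begin{proof}
Smoothness and \eqref{eq:star} give
\[
F_{k+1}\le\frac{k-1}{k+1}F_k+\alpha_k\langle\nabla f(\ox^k),x^k-x^*\rangle
+\frac{L\alpha_k^2}2\|x^k-\ox^k\|^2 .
\]
Multiply by $\gamma k(k+1)/p$, sum over $k<t$, and use $p\le2$:
\[
\frac{\gamma t(t-1)}2F_t\le-\sum_{k<t}\langle y^k,x^k-x^*\rangle
+\gamma L\sum_{k<t}\|x^k-\ox^k\|^2 .
\]
It remains to bound the last sum. Expanding $\|\ox^{k+1}\|^2$ and dividing by
$\alpha_k$ yields
\[
(1-\alpha_k)\|x^k-\ox^k\|^2
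=\|x^k\|^2+\frac{k+1-p}p\|\ox^k\|^2-\frac{k+1}p\|\ox^{k+1}\|^2 .
\]
Since $k+1-p\le k$, summation gives
$\sum_{k<t}(1-\alpha_k)\|x^k-\ox^k\|^2\le\sum_{k<t}\|x^k\|^2$. The term $k=0$ on the
left vanishes. For $k=1$ we have $1-\alpha_1\ge0$ and $\|x^1-\ox^1\|=\|x^1\|$. For
$k\ge2$ we have $1-\alpha_k\ge1/3$. Hence
\begin{equation}\label{eq:hardy}
\sum_{k<t}\|x^k-\ox^k\|^2\le4\sum_{k<t}\|x^k\|^2,
\end{equation}
which completes the proof.
\end{proof}

\begin{lemma}\label{lem:grid}
Suppose that $\|w_i^k\|_\infty\le\tau/16$ for all $i\in\cI$ and $k<t$. Then
\[
\gamma(t-1)F_t\le10R_0^2,\qquad \sum_{k<t}X_k\le160\,tR_0^2,\qquad
\sum_{k<t}r_k^2\le t(100R_0)^2 .
\]
\end{lemma}
\begin{proof}
Fix $i\in\cI$, $k<t$ and $j$. Write $u=[x_i^k]_j$, $y=[y^k]_j$ and $a=[x^*]_j$. By
\eqref{eq:decomp}, $|u-y|\le\frac78\tau$. Since $u\in\tau\Z$, we have $\tau|u|\le u^2$.
Therefore
\begin{equation}\label{eq:sign}
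yu\ge u^2-\tfrac78\tau|u|\ge\tfrac18u^2 .
\end{equation}
Also $ya\le|u||a|+\tau|a|\le\frac1{16}u^2+4a^2+\tau|a|$. Subtract \eqref{eq:sign}, sum
over $j$, and average over $i\in\cI$:
\[
-\langle y^k,x^k-x^*\rangle\le-\tfrac1{16}X_k+4R_0^2+\tau R_1=-\tfrac1{16}X_k+5R_0^2 .
\]
As $4\gamma L\le1/32$, Lemma~\ref{lem:descent} now gives
\[
\frac{\gamma t(t-1)}2F_t+\frac1{32}\sum_{k<t}X_k\le5tR_0^2 .
\]
This proves the first two claims. By Minkowski's inequality and \eqref{eq:hardy},
\[
\Big(\sum_{k<t}r_k^2\Big)^{1/2}\le\sqrt tR_0+7\Big(\sum_{k<t}X_k\Big)^{1/2}
\le(1+7\sqrt{160})\sqrt tR_0\le100\sqrt tR_0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
In this proof and the next, Lemma~\ref{lem:ville} is applied at most $3ndK$ times in
total. All its conclusions therefore hold together with probability at least $1-\beta$,
and we work on this event.

\paragraph{Accuracy.}
Apply Lemma~\ref{lem:ville} with $b=h/32$ to each entry of $M_1,\dots,M_n$ in the
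one-way mode, and to each entry of $M$ in the two-way mode. In both cases the
increments are $(\sigma+\ell r_k)/\sqrt{n'}$-sub-Gaussian.

We show by induction on $t\le K$ that these entries are below $h/32$ in magnitude at
time $t$. This implies
\begin{equation}\label{eq:w}
\|w_i^t\|_\infty\le\tau/16\qquad(i\in\cI).
\end{equation}
The claim is trivial for $t=0$. Suppose it holds at all times before $t$. Then
Lemma~\ref{lem:grid}, Minkowski's inequality and \eqref{eq:param} give
\begin{equation}\label{eq:var}
\frac1{n'}\sum_{k<t}(\sigma+\ell r_k)^2\le\frac{K\bar\sigma^2}{n'}
\le\frac{h^2}{10^4\,\iota}\le\frac{(h/64)^2}{2\iota}.
\end{equation}
So the variance condition of Lemma~\ref{lem:ville} is met at time $t$, and the claim
follows. Lemma~\ref{lem:grid} with $t=K$ now gives
$F_K\le20R_0^2/(\gamma K)=\varepsilon$.

\paragraph{Part (a).}
Fix $i\in\cI$ and a coordinate $j$, and suppress $j$ from the notation. Let
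$t_1<\dots<t_N\le K$ be the times $t$ at which $x_i^t\ne x_i^{t-1}$. Then $N$ is the
number of transmissions of this coordinate.

Put $z^t=y^t+w_i^t=x_i^t-e_i^t$. The input of the compressor in round $t-1$ is
$(x_i^{t-1}-z^t)/\gamma$. By the definition of $\cC_{\rm RHT}$, for $l<N$,
\[
|x_i^{t_l}-z^{t_l}|\le\tfrac12\tau,\qquad |x_i^{t_l}-z^{t_{l+1}}|\ge\tfrac34\tau .
\]
Together with \eqref{eq:w}, this gives $|y^{t_{l+1}}-y^{t_l}|\ge\tau/8$.

The first of the values $x_i^{t_1},\dots,x_i^{t_N}$ is non-zero, and consecutive values
differ. So at least $N/2$ of them are non-zero. If $x_i^{t_l}\neq0$ and $l<N$, then
$\sum_{k=t_l}^{t_{l+1}-1}|x_i^k||y^{k+1}-y^k|\ge\tau^2/8$. If $x_i^{t_N}\ne0$, then
$|y^K|\ge\tau/8$ by \eqref{eq:decomp} and \eqref{eq:w}. Thus
\[
\frac{N\tau^2}{16}\le\sum_{k<K}|x_i^k||y^{k+1}-y^k|+8|y^K|^2 .
\]

We return to vectors. By \eqref{eq:r} and $\nabla f(x^*)=0$, we have
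$\|y^{k+1}-y^k\|\le\gamma Lr_k$. Also $\|y^K\|^2\le2L\gamma^2K^2F_K\le40\gamma LKR_0^2$.
Sum the last display over $j$, average over $i\in\cI$, and apply the Cauchy--Schwarz
inequality and Lemma~\ref{lem:grid}. The average count is at most
\[
\frac{16}{\tau^2}\big(100\sqrt{160}+320\big)\gamma LKR_0^2=\cO(LR_1^2/\varepsilon),
\]
where we used $\tau=R_0^2/R_1$ and $\gamma K=20R_0^2/\varepsilon$.

\paragraph{Part (b).}
Apply Lemma~\ref{lem:ville} with $b=\lambda/2=h/64$ to each entry of each $M_i$,
started at each of the $K$ rounds. Fix $i$ and $j$. The sparsifier $\cC_{\rm HT}$ resets
the error of a transmitted coordinate to zero. Hence transmissions correspond to
disjoint intervals $I$ of rounds with $|\sum_{k\in I}[g_i^k]_j|\ge\lambda$. On each such
interval, either the noise or the conditional means sum to at least $\lambda/2$ in
magnitude.

In the first case, Lemma~\ref{lem:ville} and \eqref{eq:var} force
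\[
\omega_j^2\sum_{k\in I}(\sigma+\ell r_k)^2>\frac{(h/64)^2}{2\iota}\ge\frac{K\bar\sigma^2}n .
\]
Since $\sum_{k<K}(\sigma+\ell r_k)^2\le K\bar\sigma^2$, there are at most
$\lfloor n\omega_j^2\rfloor$ such intervals.

In the second case, there are at most
$\lfloor2P_j/\lambda\rfloor\le4P_j^2/\lambda^2$ intervals, where
$P_j=\sum_{k<K}|[\EE_kg_i^k]_j|$. Minkowski's inequality, \eqref{eq:mean}, \eqref{eq:r}
and Lemma~\ref{lem:grid} give
\[
\Big(\sum_jP_j^2\Big)^{1/2}\le\sum_{k<K}\big(\|\nabla f_i(x^*)\|+L_ir_k\big)
\le K\big(\|\nabla f_i(x^*)\|+100L_iR_0\big).
\]
Summing over $j$ and using $K/\lambda=640R_1/\varepsilon$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}
Here $\tau=B$ and $\lambda\le LB\le h/32$. So \eqref{eq:w}, \eqref{eq:var},
Lemma~\ref{lem:grid} and the bound $\|M^t\|_\infty\le h/32$ are available for all
$t\le K$. Let $S$ be the support of $x^*$. For a vector $u$, let $u_S$ denote $u$ with
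the entries outside $S$ set to zero. Put
\[
z^k=x^k-e_0^k,\quad z^*=\tfrac\tau2\operatorname{sign}(x^*),\quad
U^t=\sum_{k<t}(x^k-x^*)_S,\quad \rho_t=\max_{k\le t}\|U^k\|_1 .
\]
Then $\|x^k-z^k\|_\infty\le\tau/2$, and $y^k=z^k+\gamma M^k-e^k$ by \eqref{eq:decomp}.

For $j\in S$ we claim that $[z^k-z^*]_j[x^k-x^*]_j\ge0$. By symmetry assume
$0<[x^*]_j\le\tau$. If $[x^k]_j\ge\tau$, both factors are non-negative. Otherwise
$[x^k]_j\le0$, and both are non-positive. For $j\notin S$ we have
$[y^k]_j[x^k]_j\ge0$ by \eqref{eq:sign}. Consequently,
\[
-\langle y^k,x^k-x^*\rangle\le-\langle z^*+\gamma M^k-e^k,\ U^{k+1}-U^k\rangle .
\]
Sum over $k<t$, using summation by parts for the term with $M^k$:
\begin{equation}\label{eq:parts}
-\frac1\gamma\sum_{k<t}\langle y^k,x^k-x^*\rangle
\le\Big(\frac h2+\frac h{32}\Big)\rho_t+W_t+\lambda\sqrt s\sum_{k<t}r_k,
\end{equation}
where $W_t=\sum_{k<t}\langle M^{k+1}-M^k,U^{k+1}\rangle$.

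Both $U^{k+1}$ and $\rho_{k+1}$ are determined before round $k$. Consider
\[
\widetilde W_t=\sum_{k<t}\langle M^{k+1}-M^k,\ U^{k+1}/\rho_{k+1}\rangle,
\qquad\text{with } 0/0=0 .
\]
Since $\|U^{k+1}/\rho_{k+1}\|_1\le1$, Jensen's inequality shows that its increments are
$(\sigma+\ell r_k)/\sqrt n$-sub-Gaussian. Lemma~\ref{lem:ville} and \eqref{eq:var} give
$|\widetilde W_t|\le h/32$ for $t\le K$. As $\rho_t$ is non-decreasing,
\[
|W_t|=\Big|\rho_t\widetilde W_t-\sum_{k=1}^{t-1}(\rho_{k+1}-\rho_k)\widetilde W_k\Big|
\le\frac{h\rho_t}{16}.
\]

Insert \eqref{eq:parts} into Lemma~\ref{lem:descent}. With Lemma~\ref{lem:grid} and
$\lambda\sqrt s\le LR_0$, we obtain $\frac{t(t-1)}2F_t\le h\rho_K+740LKR_0^2$ for
$t\le K$. Since also $F_1\le LR_0^2/2$,
\begin{equation}\label{eq:G}
G:=\max_{1\le t\le K}t^2F_t\le4h\rho_K+2960\,LKR_0^2 .
\end{equation}

It remains to bound $\rho_K$ in terms of $G$. From \eqref{eq:avg},
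\[
\sum_{k<t}(x^k-x^*)=\frac tp(\ox^t-x^*)+\frac{p-1}p\sum_{k<t}(\ox^k-x^*).
\]
Quadratic growth gives $\|\ox^k-x^*\|\le k^{-1}\sqrt{2G/\mu}$ for $1\le k\le K$, and
$\ox^0=\ox^1$. Hence $\rho_K\le(2+\ln K)\sqrt{2sG/\mu}$. An inequality $G\le A\sqrt G+E$
implies $G\le A^2+2E$, so \eqref{eq:G} yields
\[
F_K\le\frac G{K^2}\le\frac{32sh^2(2+\ln K)^2}{\mu K^2}+\frac{5920\,LR_0^2}K .
\]
Finally, $sh^2=\cO(L^2R_0^2+s\bar\sigma^2K\iota/n)$, which gives \eqref{eq:fast}. \qed

\section{Missing Proofs from Sections~\ref{sec:sgd}--\ref{sec:lower}}
\subsection{Proofs of Propositions~\ref{prop:sgd} and~\ref{prop:vr}}
For a quadratic, $\langle\nabla f(x),x-x^*\rangle=2(f(x)-f(x^*))$, which is
\eqref{eq:star} with $p=1$. For $p=1$ we have $x^k=(k+1)\ox^{k+1}-k\ox^k$, and
\eqref{eq:mean} follows because $\nabla f_i$ is affine. The noise of \algname{EC-SGD} is
$N_i(x^*)+(N_i(x^k)-N_i(x^*))$. By H\"older's inequality, sub-Gaussian parameters add
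even for dependent variables. So its $j$-th entry has parameter
$\omega_j(\sigma+\ell\|x^k-x^*\|)\le\omega_j(\sigma+\ell r_k)$.

For \algname{EC-VR}, condition \eqref{eq:star} with $p=2$ follows from convexity, and
\eqref{eq:mean} follows from \eqref{eq:vr}. The noise is
\[
N_i(x^*)+\big(N_i(\ox^{k+1})-N_i(x^*)\big)+k\big(N_i(\ox^{k+1})-N_i(\ox^k)\big),
\]
and its $j$-th entry is $\omega_j(\sigma+\ell r_k)$-sub-Gaussian by \eqref{eq:r}. In both
cases, independence over $i$ follows from independent sampling.
Theorems~\ref{thm:sgd} and~\ref{thm:vr} are immediate consequences. \qed

\subsection{Proof of Theorem~\ref{thm:ht}}
In this proof $p=1$, $\tau=\gamma\lambda$, and $u_S$ denotes the subvector indexed by
$S$. Note that $R_0\le\tau\sqrt s$ and $y^t=-\gamma H\sum_{k<t}(x^k-x^*)$. Since
$K\sigma^2\le(\lambda/2)^2/(2\iota)$, Lemma~\ref{lem:ville} shows that, with probability
at least $1-\beta$, $\|M_i^k\|_\infty<\lambda/2$ for all $i$ and $k\le K$. On this event,
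$x^k-y^k=e^k-\gamma M^k$ has $\ell_\infty$-norm at most $\frac32\tau$.

Suppose that nothing outside $S$ is sent before round $t<K$. Then $x^0,\dots,x^t$ are
supported on $S$, and for $k\le t$,
\[
y_S^{k+1}-x_S^*=(I-\gamma H_{SS})(y_S^k-x_S^*)-\gamma H_{SS}(x_S^k-y_S^k).
\]
Thus $\|y_S^{k+1}-x_S^*\|\le(1-1/\kappa)\|y_S^k-x_S^*\|+\frac32\tau\sqrt s$. Starting from
$y^0=0$, we get $\|y_S^{t+1}-x_S^*\|\le\frac32\kappa\tau\sqrt s$, and so
$\|y_S^{t+1}\|\le\frac52\kappa\tau\sqrt s$.

For $j\notin S$ it follows that
$|[y^{t+1}]_j|=|H_{jS}H_{SS}^{-1}y_S^{t+1}|\le\tau/2$. The $j$-th input of the compressor
of worker $i$ in round $t$ is $[M_i^{t+1}-y^{t+1}/\gamma]_j$. Its magnitude is below
$\lambda$, so it is not sent. This completes the induction. Finally,
\[
F_K=\frac{\langle y_S^K,H_{SS}^{-1}y_S^K\rangle}{2\gamma^2K^2}
\le\frac{25\kappa^2s\lambda^2}{8\mu K^2},
\]
which implies the stated bound. \qed

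\subsection{Proof of Proposition~\ref{prop:unbiased}}\label{app:unbiased}
We have $x^k=-\frac\gamma n\sum_{t<k}\sum_ig_i^t+e^k+e_0^k$. Condition on the collection
$\xi$ of all samples. The errors then have mean zero, and the gradients are affine in
$x$. So the vectors $\EE[x^k\mid\xi]$ follow the uncompressed \algname{SGD} recursion.
Therefore $\EE[\hat x\mid\xi]=\sum_{i,k}a_{ik}(x^*-\xi_i^k/L)$ for $nK$ deterministic
numbers $a_{ik}$.

Put $a=\sum a_{ik}$ and $V=d\sigma^2/(L^2nK)$. The Jensen and Cauchy--Schwarz
inequalities give
\[
\EE\|\hat x-x^*\|^2\ge(1-a)^2\|x^*\|^2+a^2V\ge\tfrac12\min\{\|x^*\|^2,V\}.
\]
Multiplying by $L/2$ proves the proposition. \qed

We also check that the upper bound in the example after the proposition holds in
expectation. Take $R_0=R_1=1$, so that $\tau=1$. We have
$y^{k+1}-x^*=(1-\gamma)(y^k-x^*)-\gamma(x^k-y^k)$ and $\|x^k-y^k\|\le\sqrt d+\|M^k\|$.
Hence $\|x^k-x^*\|\le1+2\sqrt d+2\max_{t\le K}\|M^t\|$, and Doob's inequality gives
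$\EE F_K^2=\cO(d^2K^2)$. By Theorem~\ref{thm:sgd} and the Cauchy--Schwarz inequality,
$\EE F_K\le\varepsilon+\cO(dK\sqrt\beta)$. With $\beta=(dK)^{-4}$, this is at most
$1/10$ for some $K=\cO(\log d)$.

\subsection{Proof of Theorem~\ref{thm:cascade}}
\paragraph{Construction.}
Index the coordinates by the vertices of a complete binary tree of depth $D$, with root
$1$ and parent map $\pi$. Let $\varphi(u)=u^2/2$ for $u\ge0$ and $\varphi(u)=18u^2$ for
$u<0$. Define
\[
f(x)=\sum_j\varphi(u_j(x)),\qquad u_1(x)=[x]_1-\tfrac12,\qquad
u_j(x)=[x]_j-\tfrac14[x]_{\pi(j)}\quad(j\ne1).
\]
The linear part of the map $u$ differs from the identity by an operator of norm
$\sqrt2/4$. So $f$ is strongly convex with constant $(1-\sqrt2/4)^2\ge0.4$, and smooth
with constant $36(1+\sqrt2/4)^2\le66$. The minimizer equals $4^{-l}/2$ at depth $l$, so
$\|x^*\|_1\le1$. The gradient is
\begin{equation}\label{eq:tree}
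[\nabla f(x)]_j=\varphi'(u_j(x))-\tfrac14\sum_{c:\,\pi(c)=j}\varphi'(u_c(x)).
\end{equation}

\paragraph{The iterates stay in $\{0,1\}^d$.}
Let $x\in\{0,1\}^d$. If $[x]_j=0$, then $u_j\le0$ and $u_c\ge0$ for each child $c$, so
$[\nabla f(x)]_j\le0$. If $[x]_j=1$, then $u_j\ge\frac12$ and $u_c\le\frac34$, so
$[\nabla f(x)]_j\ge\frac12-\frac38>0$. In both cases $|[\nabla f(x)]_j|\le36$.

Put $z^k=x^k-e^k$. Then $z^0=0$, $z^{k+1}=z^k-\gamma\nabla f(x^k)$, $x^k\in\Z^d$, and
$\|x^k-z^k\|_\infty\le\frac34$. Suppose that $z^k\in[0,1]^d$, which forces
$x^k\in\{0,1\}^d$. If $[x^k]_j=0$, then $[z^k]_j\le\frac34$, and it increases by at most
$36\gamma\le\frac14$. If $[x^k]_j=1$, then $[z^k]_j\ge\frac14$, and it decreases by at most
$\frac14$. By induction, $z^k\in[0,1]^d$ and $x^k\in\{0,1\}^d$ for all $k$.

\paragraph{The error spreads down the tree.}
Let $\ox$ be the uniform average of $x^0,\dots,x^{K-1}$, and put
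$\psi_j=\frac1K\sum_{k<K}\varphi'(u_j(x^k))$. We have
$\frac1K\sum_{k<K}\nabla f(x^k)=-z^K/(\gamma K)$. So \eqref{eq:tree} gives
$\|\psi\|_\infty\le\frac1{\gamma K}+\frac12\|\psi\|_\infty$, that is,
$\|\psi\|_\infty\le2/(\gamma K)$.

A direct check on $\{0,1\}^d$ shows that
\[
\varphi'(u_1(x))\le20[x]_1-18,\qquad
\varphi'(u_j(x))\le10[x]_j-9[x]_{\pi(j)}\quad(j\ne1).
\]
Averaging over the iterates gives $[\ox]_1\ge0.9-\frac{0.1}{\gamma K}$ and
$[\ox]_j\ge0.9[\ox]_{\pi(j)}-\frac{0.2}{\gamma K}$. Hence
$[\ox]_j\ge0.9^{D+1}-\frac2{\gamma K}$ at every leaf.

Since $0.9^{-(D+1)}\le(d+1)^{1/6}$, the assumption on $\gamma K$ gives
$\frac2{\gamma K}\le0.9^{D+1}/4$. Also $4^{-D}/2\le0.9^{D+1}/4$. So each of the $2^D$
leaves has $[\ox-x^*]_j\ge0.9^{D+1}/2$. By strong convexity,
\[
f(\ox)-f(x^*)\ge0.2\cdot2^D\cdot\frac{0.81^{D+1}}4=\frac{1.62^{D+1}}{40}
\ge\frac{d^{2/3}}{40},
\]
because $1.62\ge2^{2/3}$. \qed

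\section{Auxiliary Results}
We use the following standard martingale bound.

\begin{lemma}\label{lem:ville}
Let $Z_0,Z_1,\dots$ be adapted random variables. Suppose that, given the past, $Z_k$ is
$a_k$-sub-Gaussian, where $a_k$ is determined by the past. Fix $b,\iota>0$. With
probability at least $1-2e^{-\iota}$, for all $t$ simultaneously,
\[
\sum_{k<t}a_k^2\le\frac{b^2}{2\iota}\quad\Longrightarrow\quad\Big|\sum_{k<t}Z_k\Big|<b .
\]
\end{lemma}
\begin{proof}
Take $\theta=2\iota/b$. The two processes
$\exp\big(\pm\theta\sum_{k<t}Z_k-\frac{\theta^2}2\sum_{k<t}a_k^2\big)$ are non-negative
supermartingales that start at $1$. If the implication fails at some $t$, one of them
reaches $e^\iota$. By Ville's inequality, each does so with probability at most
$e^{-\iota}$.
\end{proof}

\end{document}
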